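# Interior Convergence Rates and Asymptotic Normality of Power Series Estimators with Many Terms and Unbounded Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic theory of polynomial regression usually requires bounded regressors and a number of terms that grows more slowly than $\sqrt n$. This paper shows that neither is needed to estimate a conditional expectation with bounded Hölder components, on compact sets interior to a region where the regressor density is bounded away from zero. The estimator is ordinary least squares, and the number of terms may be within logarithmic factors of $n$. For independent observations on a scalar regressor with a locally Hölder density, the least squares weights are shown to be localized, whatever the distribution is elsewhere. Under moment conditions on the errors, this gives pointwise asymptotic normality with logarithmic undersmoothing. Under a tail condition that admits normal and Cauchy regressors, suitable degrees attain the optimal mean-square rate and, for sub-Gaussian errors, the optimal uniform rate up to a power of $\log n$. For additive interactive models the paper gives mean-square rates, which extend to $\beta$-mixing data. Under independence and a closure condition it also gives $\sqrt n$-normality of compactly supported weighted averages.

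**Keywords:** Nonparametric regression, power series, heavy tails, equivalent kernel, additive interactive models, average derivatives, convergence rates, asymptotic normality.

## 1. Introduction

Regression of a variable $y$ on powers of a vector $q$ is among the simplest ways to estimate $E[y|q]$ without fixing its functional form. Its theory has been much less favorable than that of splines. Let $K$ be the number of terms. For regressors with density bounded away from zero on a compact support, Newey (1991) obtained convergence rates when $K^4/n\to0$ and asymptotic normality when $K^5/n\to0$. He noted that his uniform rate falls short of the bound of Stone (1982). He also noted that his bias condition is stronger than the natural one, that bias be small relative to the standard error.

Later work has reduced the growth condition to $K^2\log K/n\to0$. Conditions of this kind make the sample second moment matrix close to its expectation, and they are much more severe when $q$ is unbounded.

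This paper gives a theory that does not need that matrix to converge, or its expectation to exist. The estimator is not trimmed, weighted or penalized. For polynomials of degree $m$, its behavior is described by an *effective bandwidth* $b=a/m$, where $a$ is a level that on the order of $m$ observations exceed.

The main result concerns independent observations on a scalar regressor, whose density is positive and Hölder continuous near $x$. Write the estimator as $\hat h(x)=\sum_i k(x,q_i)y_i/n$. If $m(\log n)^4/n\to0$, then with probability approaching one

$$\frac1n\sum_{|q_i-x|\ge t}k(x,q_i)^2\le \frac Ct,\qquad 0<t\le1. \tag{1.1}$$

Nothing is assumed about the distribution of $q$ away from $x$. For a bounded regression function of smoothness $s$, it follows that the bias is $O_p(b^s\log n)$. Under moment conditions on the errors, the usual $t$-statistic is then asymptotically normal when $nb^{2s+1}(\log n)^2\to0$.

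Under a further condition on the tails of $q$, and for $b=O(1/\log n)$, the worst-case mean-square error on an interior interval has exact order $1/(nb)+b^{2s}$. Stone's mean-square rate is therefore attainable for every $s>0$. With sub-Gaussian errors his uniform rate is attainable up to the factor $(\log n)^{1/(2s+1)}$.

An example shows how this differs from the familiar picture. Suppose that

$$y=h(q)+u,\qquad q\ \text{Cauchy}, \tag{1.2}$$

where $h$ and its first two derivatives are bounded. No nonconstant polynomial in $q$ has a mean. Nevertheless, least squares with degree of order $n^{3/5}$ has root mean-square error of the optimal order $n^{-2/5}$ on every bounded interval. In contrast, each degree with $m/\log n\to\infty$ and $m=O(\sqrt n)$ has worst-case error at least of order $(\log n)^{-2}$. Here the traditional growth conditions exclude the degrees that work well.

For additive interactive models, the paper gives interior mean-square rates under the spline condition $K\log n/n\to0$. With undersmoothing and a closure condition, it also gives $\sqrt n$-normality of weighted average derivatives with compactly supported weights. The rates extend to additive autoregressions with bounded components and normal errors.

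The results have three limitations. They concern interior sets. They require the conditional expectation to have the assumed form, whereas Newey (1991) allows general projections. The pointwise and uniform results are for one regressor.

These results add to those of Cox (1988), Andrews (1991), Newey (1991, 1997), Belloni et al. (2015), and Chen and Christensen (2015). The last two papers give the condition $K^2\log K/n\to0$; see also Cohen, Davenport, and Leviatan (2013). Huang (2003) gave a local theory for splines, of which (1.1) provides a power series counterpart. Hansen (2015) allows unbounded regressors under moment conditions on the approximating functions. In a related option pricing problem with normal regressors, Glasserman and Yu (2004) found that convergence in a global norm permits only $O(\log n)$ polynomial terms. Many terms are known to be allowable if the estimator is truncated (Györfi et al., 2002) or the design is chosen and reweighted (Cohen and Migliorati, 2017). They are also allowable for a partially linear coefficient (Cattaneo, Jansson, and Newey, 2018).

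The proofs draw on approximation theory and spectral theory. Coppersmith and Rivlin (1992) and Rakhmanov (2007) studied polynomials bounded on an equally spaced grid, and the latter showed that they remain bounded in the interior for degrees well beyond $\sqrt n$. Eichinger, Lukić, and Simanek (2021) showed that the local limit of the polynomial kernel of a fixed measure depends only on the local behavior of its Stieltjes transform. Their transfer matrix formulation is used here. So is a comparison of two Weyl functions in the hyperbolic metric, an idea found in Breimesser and Pearson (2000) and Remling (2011). Inequality (1.1) differs from those limit theorems in being quantitative, holding at all scales, and applying to the empirical distribution.

## 2. Power Series Estimators

Let $(y_i,q_i)$, $i=1,\dots,n$, be observations on $(y,q)$, where $q\in\mathbb R^r$ has distribution $F$. Let $\tilde q_1,\dots,\tilde q_L$ be subvectors of $q$, with largest dimension $d$. The model is

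$$h(q)=E[y|q]=\sum_{\ell=1}^Lh_\ell(\tilde q_\ell),\qquad u=y-h(q),\qquad \sigma^2(q)=E[u^2|q]. \tag{2.1}$$

It is *additive* if $d=1$, and *unrestricted* if $L=1$ and $\tilde q_1=q$.

Let $V$ be the span of the monomials of total degree at most $m$ that depend on a single $\tilde q_\ell$. Its dimension $K$ is of order $m^d$. Write $\langle g,g'\rangle_n=\sum_ig(q_i)g'(q_i)/n$, with norm $\|\cdot\|_n$, and let $\Pi$ be the corresponding projection on $V$. The same notation is applied to data vectors such as $y$ and $u$. The estimator is $\hat h=\Pi y$. Under the conditions below it is unique with probability approaching one (w.p.a.1).

For a linear functional $A$, let $\hat\delta\in V$ satisfy $\langle\hat\delta,g\rangle_n=A(g)$ for all $g\in V$. Then $A(\hat h)=\langle\hat\delta,y\rangle_n$, and the White (1980) variance estimator is

$$\hat\Omega=n^{-2}\sum_i\hat\delta(q_i)^2\hat u_i^2,\qquad \hat u_i=y_i-\hat h(q_i). \tag{2.2}$$

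For $A(g)=g(x)$, the function $\hat\delta$ is the equivalent kernel $k(x,\cdot)$. It satisfies

$$k(x,x)=\|k(x,\cdot)\|_n^2=\max_{0\ne g\in V}g(x)^2/\|g\|_n^2. \tag{2.3}$$

The leverages $\lambda_i=k(q_i,q_i)/n$ lie in $[0,1]$ and sum to $K$.

Let $G(t)$ be the probability that some component of $q$ exceeds $t$ in absolute value. The effective bandwidth $b$ is defined by

$$a=\inf\{t\ge1:\ nG(t)\le m/(8r)\},\qquad b=a/m. \tag{2.4}$$

The idea is that a polynomial can spend part of its degree fitting the observations outside $[-a,a]^r$ one by one. The rest of its degree resolves features of width about $a/m$ inside. Neither $a$ nor $b$ is used in computing $\hat h$.

## 3. Regularity Conditions

Let $\mathcal C^s$ be the usual Hölder space on all of Euclidean space. Its members are bounded, with bounded derivatives up to order $\lceil s\rceil-1$, and the highest of these are Hölder continuous with exponent $s-\lceil s\rceil+1$. Throughout, $C$ and $c$ denote positive constants that do not depend on $n$.

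**Assumption 3.1:** The observations are i.i.d., equation (2.1) holds with each $h_\ell\in\mathcal C^s$ for some $s>0$, and $\sigma^2(q)$ is bounded.

A fixed polynomial may be added to each $h_\ell$, since this eventually leaves $\hat h-h$ unchanged.

**Assumption 3.2:** On an open box $\mathcal Q$, possibly unbounded, $F$ has a density $f$ that is bounded away from zero on compact subsets of $\mathcal Q$.

The box need not be the support. Outside it, $F$ may have atoms, gaps, and tails of any weight.

**Assumption 3.3:** The degree $m$ is nonrandom, $m\to\infty$, and $K\log n/n\to0$.

The remaining two conditions are used only for the results on a scalar regressor.

**Assumption 3.4:** $r=1$, the density $f$ is Hölder continuous with some exponent $\gamma\in(0,1)$ on compact subsets of $\mathcal Q$, and $m(\log n)^4/n\to0$.

**Assumption 3.5:** $r=1$, and either a) $q$ is bounded; or b) $m/\log n\to\infty$ and there are $\kappa,x_0>0$ such that $F$ has a density on $\{|x|\ge x_0\}$ satisfying

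$$|x|f(x)\ge\kappa G(|x|)>0. \tag{3.1}$$

Condition (3.1) holds for the centered normal, logistic, and Student distributions. It gives $-G'(t)\ge2\kappa G(t)/t$, and hence

$$G(\theta t)\ge\theta^{-2\kappa}G(t)\qquad\text{for }\theta\le1,\ \theta t\ge x_0. \tag{3.2}$$

## 4. Convergence Rates

The first result applies in any dimension.

**Theorem 4.1:** *If Assumptions 3.1–3.3 hold, then for every compact box $B\subset\mathcal Q$,*

$$\int_B[\hat h(q)-h(q)]^2dq=O_p(K/n+b^{2s}).$$

If $q$ is bounded, then $b$ is of order $1/m$. Taking $m\asymp n^{1/(2s+d)}$ gives Stone's rate $n^{-2s/(2s+d)}$ for every $s>0$. The condition $K^2\log K/n\to0$ permits this choice only when $s>d/2$. If $q$ has exponentially decreasing tails, the same rate holds up to a power of $\log n$.

The next result describes the weights that least squares puts on the observations. Let

$$D=1/b+\log n,$$

and let $I$ be any nondegenerate compact interval in $\mathcal Q$.

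**Theorem 4.2:** *If Assumptions 3.1–3.4 hold, then w.p.a.1, for all $x\in I$:*

*i) $n^{-1}\sum_{|q_i-x|\ge t}k(x,q_i)^2\le C/t$ for all $0<t\le1$;*

*ii) $n^{-1}\sum_i|k(x,q_i)|\le C\log m$, and the conditional bias satisfies $|\Pi h(x)-h(x)|\le Cb^s\log m$;*

*iii) $c/b\le k(x,x)\le Cm$.*

*If Assumption 3.5 also holds, then w.p.a.1 $k(x,x)\le CD$ for all $x\in I$.*

The sums in i) and ii) include the extreme observations, whose leverages may be close to one. Part ii) is the bound familiar for partial sums of Fourier series. Here it holds with no global condition on $F$.

To state the rates that follow, fix the distribution of $(q,u)$ and let

$$\mathcal R_n=\sup_{\|h\|_{\mathcal C^s}\le1}E\Big[\int_I(\hat h-h)^2dx\ \Big|\ q_1,\dots,q_n\Big].$$

**Theorem 4.3:** *Suppose that Assumptions 3.1–3.5 hold and that $\sigma^2(q)$ is bounded away from zero. Then w.p.a.1*

$$c\Big(\frac1{nb}+D^{-2s}\Big)\le\mathcal R_n\le C\Big(\frac Dn+b^{2s}\Big).$$

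*If also $E[e^{tu}|q]\le e^{Ct^2}$ for all real $t$, then*

$$\sup_{x\in I}|\hat h(x)-h(x)|=O_p\big(\{D\log n/n\}^{1/2}+b^s\log n\big).$$

When $b=O(1/\log n)$ the two bounds on $\mathcal R_n$ agree, and its order is $1/(nb)+b^{2s}$. The choice $b\asymp n^{-1/(2s+1)}$ gives the optimal rate $n^{-2s/(2s+1)}$, with no logarithmic loss. The choice $b\asymp(n\log n)^{-1/(2s+1)}$ gives the uniform rate

$$(\log n/n)^{s/(2s+1)}(\log n)^{1/(2s+1)}.$$

These choices are always available under Assumption 3.5. In case a) this is immediate. In case b), equation (3.2) shows that $a\le C(n/m)^{1/(2\kappa)}$ and that $a$ changes by a bounded factor between consecutive degrees. So for a target $b^*$ between $n^{c-1}$ and $n^{-c}$, the smallest $m$ with $b\le b^*$ has $b\asymp b^*$. It also satisfies $n^c\le m=O(n^{1-c'})$ for some $c'>0$.

The degree that is optimal in mean square depends on the tails:

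| Regressor | Order of $a$ | Order of optimal $m$ |
|---|---|---|
| Bounded | $1$ | $n^{1/(2s+1)}$ |
| Normal | $(\log n)^{1/2}$ | $n^{1/(2s+1)}(\log n)^{1/2}$ |
| Student, $\nu$ degrees of freedom | $(n/m)^{1/\nu}$ | $n^{(2s+1+\nu)/[(2s+1)(1+\nu)]}$ |

In example (1.2), $1/b\asymp m^2/n$, which gives both statements made there.

The restriction to interior sets cannot be dropped from the uniform result. Even for a uniform regressor, the population kernel at an endpoint has diagonal value of order $m^2$. For the amplification of bias over the whole support, see *Beyond Least Squares* (2026).

## 5. Asymptotic Normality

Theorem 4.2 leads to inference at a point.

**Theorem 5.1:** *Suppose that Assumptions 3.1–3.4 hold, $\sigma^2(q)$ is bounded away from zero, $E[|u|^3|q]$ is bounded, and $nb^{2s+1}(\log n)^2\to0$. Then for each $x\in\mathcal Q$, with $\hat\Omega$ computed for $A(g)=g(x)$,*

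$$\hat\Omega^{-1/2}[\hat h(x)-h(x)]\xrightarrow{d}N(0,1).$$

*If Assumption 3.5 also holds, then $c\le nb\,\hat\Omega\le C$ w.p.a.1.*

Apart from the logarithm, the bias condition is the one for a kernel estimator with bandwidth $b$. Under Assumption 3.5 the confidence interval can have length $n^{-s/(2s+1)}$ times a power of $\log n$. Without that assumption, admissible degrees still exist for every $s>0$ as soon as $E|q|^p<\infty$ for some $p>0$. One such choice is $m\asymp n/(\log n)^5$.

Return now to any dimension, and consider

$$A(g)=\int v(q)g(q)\,dq,\qquad v\text{ bounded, with compact support in }\mathcal Q. \tag{5.1}$$

After integration by parts, this includes weighted average derivatives with smooth, compactly supported weights. Let $\mathcal H$ be the mean-square closure of the sums of square integrable functions of the $\tilde q_\ell$. Let $\delta_0=v/f$, set to zero outside $\mathcal Q$, and let $\delta$ be its projection on $\mathcal H$.

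**Assumption 5.1:** Either a) the model is unrestricted; or b) $F(\mathcal Q)=1$, and $\mathcal H$ contains every square integrable function that is a sum of measurable functions of the $\tilde q_\ell$.

The closure condition in b) holds if the ratio of $f$ to the product of its marginals is bounded above and away from zero, by the Hoeffding decomposition. It always holds when $L=2$. In that case, truncating both components at the same symmetric level does not increase the absolute value of their sum, so dominated convergence applies.

**Theorem 5.2:** *Suppose that Assumptions 3.1–3.3 and 5.1 hold and that $\sqrt n\,b^s\to0$. Then for $A$ in (5.1) and $\Omega_0=E[\sigma^2(q)\delta(q)^2]$,*

$$\sqrt n[A(\hat h)-A(h)]=\frac1{\sqrt n}\sum_i\delta(q_i)u_i+o_p(1)\xrightarrow{d}N(0,\Omega_0),\qquad n\hat\Omega\xrightarrow{p}\Omega_0.$$

The limit is that of Theorem 5.2 of Newey (1991), but his mean-square spanning hypothesis is not imposed. Polynomials need not be dense in $\mathcal H$, or belong to it. Admissible degrees exist if $s>d/2$ and the tails decrease exponentially. For additive models they exist if $s>1/2$ and $q$ has a moment of some positive order.

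## 6. Dependent Observations

Part of the theory carries over to time series.

**Theorem 6.1:** *Suppose that Assumptions 3.1 and 3.2 hold, except that the data are stationary with $\beta$-mixing coefficients $\beta(\cdot)$. Let positive integers $p=p(n)$ satisfy $n\beta(p)\to0$, $m/p\to\infty$, and $pK\log n/n\to0$. Then for every compact box $B\subset\mathcal Q$,*

$$\int_B(\hat h-h)^2dq=O_p(pK/n+b^{2s}).$$

*If the model is unrestricted, $A$ is as in (5.1), and $\delta_0\in\mathcal C^s$, then*

$$A(\hat h)-A(h)=\langle\delta_0,u\rangle_n+O_p(pK/n+b^s).$$

Consider the additive autoregression that motivated Newey (1991),

$$y_t=h_1(y_{t-1})+\dots+h_r(y_{t-r})+u_t,$$

with $h_j\in\mathcal C^s$ and i.i.d. normal errors. The regressors are unbounded, so his primitive conditions do not apply.

Because the $h_j$ are bounded, the $r$-step transition density is bounded below by a fixed positive continuous function. The stationary solution is therefore geometrically $\beta$-mixing and satisfies Assumption 3.2 with $\mathcal Q=\mathbb R^r$. Also, $a=O(\sqrt{\log n})$. Taking $p\asymp\log n$ and $m\asymp n^{1/(2s+1)}$ gives the rate $n^{-2s/(2s+1)}$ up to a power of $\log n$. If $r=1$, $s>1$, and $v$ is smooth, the martingale central limit theorem also gives $\sqrt n$-normality of $A(\hat h)$ for $m\asymp n^\theta$ with $1/(2s)<\theta<1/2$.

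## 7. Proofs of Theorems

The proofs use three probabilistic lemmas, given first. The classical facts (F1)–(F4) and the deterministic Lemmas 8.1–8.3 are in Section 8. Let $M=\lfloor m/(2r)\rfloor$ and $\omega_n=M/(20a)$, so that $\omega_n\asymp1/b$.

**Lemma 7.1:** *If the $q_i$ are i.i.d. and $m\to\infty$, then w.p.a.1 both of the following hold.*

*i) Let $\varphi$ be an entire function of some $\tilde q_\ell$, real at real points, with $|\varphi(z)|\le\exp(\omega_n\sum_j|\operatorname{Im}z_j|)$. Then some $g\in V$ satisfies $|g-\varphi|\le2^de^{-M/2}$ on $[-a,a]^r$ and at every $q_i$.*

*ii) For every $h=\sum_\ell h_\ell$, some $g_n\in V$ satisfies $|g_n-h|\le Cb^s\sum_\ell\|h_\ell\|_{\mathcal C^s}$ on $[-a,a]^r$ and at every $q_i$.*

**Proof:** The number of observations outside $[-a,a]^r$ is binomial with mean at most $m/(8r)$. By Chebyshev's inequality it is at most $M-2$ w.p.a.1. Lemma 8.1 then gives i), since $2Md\le m$. For ii), apply (F3) to each $h_\ell$ with $\omega=\omega_n$, and then i). Note that $e^{-M/2}\le Cm^{-s}\le Cb^s$. ∎

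Under Assumption 3.2 and $m/n\to0$, every compact subset of $\mathcal Q$ eventually lies in $[-a,a]^r$. This is used below without comment.

**Lemma 7.2:** *If the $q_i$ are i.i.d. and Assumption 3.2 holds, then for each compact box $B\subset\mathcal Q$ there is $C$ such that, with probability at least $1-K\exp\{-n/(CK)\}$,*

$$\int_Bg^2dq\le C\|g\|_n^2\qquad\text{for all }g\in V.$$

**Proof:** Enlarge $B$ if necessary so that it has an interior. Apply Lemma 8.2 ii) to each side of $B$, with $\rho$ small enough that the product $w$ of the resulting weights $w_1,\dots,w_r$ is supported in a fixed compact subset of $\mathcal Q$.

The set of exponents of the monomials in $V$ is closed under lowering any component. Hence products of the orthonormal polynomials of the $w_j$ form a basis $e(q)$ of $V$ that is orthonormal for $w\,dq$. By Lemma 8.2 ii), the squared orthonormal polynomials of $w_j$ through degree $m$, multiplied by $w_j$, sum to at most $Cm$. The one of degree zero is bounded. Therefore $w\|e\|^2\le Cm^d\le CK$.

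The matrices $(w/f)(q_i)e(q_i)e(q_i)'$ thus have identity mean and norm at most $CK$. By (F4), with the stated probability,

$$\int_Bg^2dq\le\int wg^2dq\le\frac2n\sum_i(w/f)(q_i)g(q_i)^2\le C\|g\|_n^2.\qquad∎$$

The next lemma shows that, on a bounded interval, the effective degree is at most of order $D$.

**Lemma 7.3:** *Suppose that the $q_i$ are i.i.d. and that Assumptions 3.3 and 3.5 hold. For each bounded interval $I'$ there are integers $D'\asymp D$ with the following property. W.p.a.1, every $g\in V$ differs on $I'$ by at most $e^{-D'}\|g\|_n$ from a polynomial of degree at most $D'$.*

**Proof:** If $q$ is bounded then $m\le C/b$, and $g$ itself will do. Otherwise $a\to\infty$, and $nG(a)=m/8$ for large $n$. Let $R=\theta a$ for a constant $\theta<1/2$. By (3.1) and (3.2),

$$nf(x)\ge\kappa(2\theta)^{-2\kappa}m/(16R),\qquad x_0\le|x|\le2R.$$

Cut the line into cells of length $l=c_0R/m$, where $c_0$ is an absolute constant fixed below. Choose $\theta$ so small that each cell inside $\{x_0\le|x|\le2R\}$ has probability at least $10/n$. Let $N=\lceil C_1D\rceil$, with $C_1\ge1$ so large that at most $N$ cells meet $[-x_0,x_0]$. Then $N\ge\log n$ and $N=o(m)$.

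Suppose a run of $4N$ consecutive cells in $[-2R,2R]$ has fewer than $2N$ occupied cells. It then contains $N$ empty cells, each of probability at least $10/n$. The chance that this happens for some run is at most $(4m/c_0)16^Ne^{-10N}\to0$. Taking alternate occupied cells, w.p.a.1 every run contains $N$ observations spaced at least $l$ apart.

Fix $z\in[-R,R]$ and put $U(x)=g(x)[1-(x-z)^2/R^2]^m$. Let $\bar U$ be the maximum of $|U|$ over $|x-z|\le R$. By Lemma 8.2 i), it is attained at a point $x^*$ with $|x^*-z|\le0.91R$. Take a run containing $x^*$. Its length is $o(R)$. By (F2) and Cauchy's estimate on circles of radius $NR/m$, there is an absolute constant $C_0$ such that, on this run,

$$|U^{(N)}|/N!\le\bar U\{C_0m/(NR)\}^N.$$

Interpolate $U$ at the $N$ spaced observations, where $|U|\le\sqrt n\|g\|_n$. The Lagrange formula with remainder gives

$$\bar U\le\sqrt n\|g\|_n\sum_{j=1}^N\frac{(4N)^{N-1}}{(j-1)!(N-j)!}+(4c_0C_0)^N\bar U.$$

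The sum equals $(8N)^{N-1}/(N-1)!\le e^{8N}$. With $c_0=1/(8C_0)$ it follows that $|g(z)|\le\bar U\le e^{10N}\|g\|_n$ on $[-R,R]$.

Choose a fixed $R_0$ with $I'\subset[-R_0,R_0]$. Since $m/R\le CN$, fact (F2) gives $|g|\le e^{C_2N}\|g\|_n$ on the complex disc of radius $e^2R_0$ about zero. The Taylor polynomial of degree $D'=\lceil C_2N\rceil$ then has error on $I'$ at most $e^{C_2N-2D'}\|g\|_n\le e^{-D'}\|g\|_n$. ∎

**Proof of Theorem 4.1:** For $g_n$ in Lemma 7.1, $\hat h-g_n=\Pi u+\Pi(h-g_n)$. The conditional mean of $\|\Pi u\|_n^2$ is at most $CK/n$, and $\|\Pi(h-g_n)\|_n\le Cb^s$. Apply Lemma 7.2 to $\hat h-g_n$, and use $|g_n-h|\le Cb^s$ on $B$. ∎

**Proof of Theorem 4.2:** Use the notation of Lemma 8.3, with $\mu$ the empirical distribution. It has at least $m+2$ support points w.p.a.1. Let $I_t$ be the closed $t$-neighborhood of $I$, and fix $\rho>0$ with $I_{4\rho}\subset\mathcal Q$. Put

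$$\varepsilon=(m\log n/n)^{1/3},\qquad\eta=\varepsilon/m,\qquad\bar\varepsilon=\varepsilon+\eta^\gamma.$$

For large $n$, $1/n\le\eta\le1/(2m)$. Also $\bar\varepsilon\log n\to0$ by Assumption 3.4. All bounds below hold on a single event of probability approaching one, with constants that do not depend on $x\in I$.

*Step 1: the Stieltjes transform.* Let $S_F(z)=E[(q-z)^{-1}]$. The Plemelj–Privalov theorem states that the Cauchy integral of a locally $\gamma$-Hölder density is locally $\gamma$-Hölder up to the real line. Thus $S_F$ is bounded and $\gamma$-Hölder on $\{\operatorname{Re}z\in I_{2\rho},\ 0<\operatorname{Im}z\le1\}$. Its boundary value $\alpha(x)$ has imaginary part $\pi f(x)\ge c$.

On the part of this region with $\operatorname{Im}z\ge\eta$, the variable $(q-z)^{-1}$ is bounded by $1/\eta$. Its absolute second moment is $\operatorname{Im}S_F(z)/\operatorname{Im}z\le C/\eta$, and it is $\eta^{-2}$-Lipschitz in $z$. Since $\log n/(n\eta)=\varepsilon^2$, Bernstein's inequality on a grid of polynomial size gives

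$$|S(z)-S_F(z)|\le C\varepsilon,\qquad\operatorname{Re}z\in I_{2\rho},\quad\eta\le\operatorname{Im}z\le1. \tag{7.1}$$

In particular $|S|\le C$ there.

*Step 2: the size of the orthonormal polynomials.* Apply Lemma 7.2 on $I_{4\rho}$, fact (F1) on $I_{3\rho}$, and then (F2). Together they give

$$\sum_{j\le m}|P_j(z)|^2\le Cm,\qquad\operatorname{Re}z\in I_{2\rho},\quad|\operatorname{Im}z|\le2/m. \tag{7.2}$$

This includes the upper bound in iii).

Let $z=t+i\tau$ and $z'=t+2i/m$, with $t\in I_{2\rho}$ and $0<\tau\le2/m$. For real $q$, $|q-z|\ge(m\tau/2)|q-z'|$. Hence $|S(z)-S(z')|\le2\operatorname{Im}S(z')/(m\tau)$, and so $|S(z)|\le C/(m\tau)$. By (7.2), (8.3), and symmetry under conjugation,

$$\sum_{j\le m}|Q_j(z)|^2\le Cm\,(m|\operatorname{Im}z|)^{-2}$$

at the nonreal points of the region in (7.2).

The logarithm of the left side is subharmonic. Over a circle of radius $1/m$ whose center is within $1/m$ of the real line, the average of $-\log(m|\operatorname{Im}z|)$ is $\log2$. The mean value inequality therefore gives

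$$\sum_{j\le m}\|v_j(z)\|^2\le Cm,\qquad\operatorname{Re}z\in I_\rho,\quad|\operatorname{Im}z|\le1/m. \tag{7.3}$$

*Step 3: the main estimate.* Fix $x\in I$. Let $\alpha=\alpha(x)$ and $\chi(\zeta)=(\zeta-\alpha)/(\zeta-\bar\alpha)$. On the upper half plane define

$$\phi_+(z)=\chi\big(T(z)\cdot S(z)\big),\qquad\phi_-(z)=\chi\big(\overline{T(z)\cdot\bar\alpha}\big).$$

By Lemma 8.3 i), both have modulus less than one. The function $\phi_+$ is analytic, and $\phi_-$ is the conjugate of an analytic function.

These two functions are close on the line $\operatorname{Im}z=\eta$ near $x$. Indeed, for real $t$ with $|t-x|\le\rho$, equations (8.2) and (7.3) give

$$T(t+i\eta)=T(t)(\mathrm{Id}+E_t),\qquad\|E_t\|\le C\eta m=C\varepsilon.$$

By Step 1, both of the points

$$\zeta_1=(\mathrm{Id}+E_t)\cdot S(t+i\eta),\qquad\zeta_2=\overline{(\mathrm{Id}+E_t)\cdot\bar\alpha}$$

are within $C(\bar\varepsilon+|t-x|^\gamma)$ of $\alpha$.

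The matrix $T(t)$ is real with determinant one. However large it is, it preserves the upper half plane and the pseudohyperbolic distance $|\zeta_1-\zeta_2|/|\zeta_1-\bar\zeta_2|$. The images under $\chi$ of two points differ by at most twice their pseudohyperbolic distance. Since $\phi_+(t+i\eta)=\chi(T(t)\cdot\zeta_1)$ and $\phi_-(t+i\eta)=\chi(T(t)\cdot\zeta_2)$,

$$|\phi_+(t+i\eta)-\phi_-(t+i\eta)|\le C(\bar\varepsilon+|t-x|^\gamma). \tag{7.4}$$

The left side never exceeds two. After enlarging $C$, inequality (7.4) therefore holds for every real $t$.

The function $\phi_+-\phi_-$ is bounded and harmonic on $\operatorname{Im}z\ge\eta$, so it is the Poisson integral of its values on that line. Its derivative $\partial/\partial z$ is $\phi_+'$. Differentiating the Poisson formula gives, for $\tau\ge2\eta$,

$$|\phi_+'(x+i\tau)|\le\frac1{2\pi}\int\frac{|\phi_+-\phi_-|(t+i\eta)}{(t-x)^2+(\tau-\eta)^2}\,dt\le C(\bar\varepsilon/\tau+\tau^{\gamma-1}).$$

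By (8.2) and (7.3), $T(x+2i\eta)=\mathrm{Id}+O(\varepsilon)$. Step 1 then gives $|\phi_+(x+2i\eta)|\le C\bar\varepsilon$. Integrating in $\tau$,

$$|\phi_+(x+i\tau)|\le C(\bar\varepsilon\log n+\tau^\gamma),\qquad 2\eta\le\tau\le1.$$

There is thus a constant $\tau_0>0$ such that, for large $n$, $|\phi_+(x+i\tau)|\le1/2$ whenever $2\eta\le\tau\le\tau_0$. At these points $\operatorname{Im}[T\cdot S]\ge\operatorname{Im}\alpha/3\ge c$.

*Step 4: conclusions.* Lemma 8.3 ii) now gives i) for $2\eta\le t\le\tau_0$. For larger $t$ it follows by monotonicity. For smaller $t$ it follows from $k(x,x)\le Cm\le C/t$.

By (7.1), $\mu([x-t,x+t])\le2t\operatorname{Im}S(x+it)\le Ct$ for $\eta\le t\le1$. Divide the line into a central interval of radius between $1/m$ and $2/m$, dyadic shells out to distance one, and the remainder. By the Cauchy–Schwarz inequality, part i), and $k(x,x)\le Cm$, each of these $O(\log m)$ sets contributes at most $C$ to $n^{-1}\sum_i|k(x,q_i)|$. The bias bound follows from Lemma 7.1 and

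$$\Pi h(x)-h(x)=\langle k(x,\cdot),h-g_n\rangle_n+g_n(x)-h(x).$$

For the lower bound in iii), note that $k(x,x)\ge1$, which suffices if $\omega_n\le1$. Otherwise let $\varphi(t)=\sin\{\omega_n(t-x)\}/\{\omega_n(t-x)\}$. Then

$$\|\varphi\|_n^2\le2\omega_n^{-1}\operatorname{Im}S(x+i/\omega_n)\le C/\omega_n.$$

Lemma 7.1 i) gives $g\in V$ with $g(x)\ge1/2$ and $\|g\|_n^2\le C/\omega_n$. Now use (2.3).

Finally, suppose that Assumption 3.5 holds. For $g\in V$, apply (F1) to the polynomial of degree $D'$ given by Lemma 7.3 on $I_\rho$. With Lemma 7.2 this yields $g(x)^2\le CD\|g\|_n^2$. ∎

**Proof of Theorem 4.3:** The conditional variance of $\hat h(x)$ is of exact order $k(x,x)/n$. By Theorem 4.2 it lies between $c/(nb)$ and $CD/n$. As in the proof of Theorem 4.1, $\int_I(\Pi h-h)^2dx\le Cb^{2s}$ uniformly over the unit ball.

For the lower bound on the bias, take $D'$ from Lemma 7.3 with $I'=I$. Place in $I$ a set of $2(D'+1)$ disjoint translates of a smooth bump, with width of order $1/D$ and height $cD^{-s}$. For small $c$, every signed sum of them lies in the unit ball of $\mathcal C^s$. Averaged over signs, the squared $L^2(I)$ distance of such a sum from any space of dimension $D'+1$ is at least half its squared norm. So some such $h$ is at distance at least $cD^{-s}$ from the polynomials of degree $D'$. By Lemma 7.3, $\Pi h$ is within $e^{-D'}$ of one of these on $I$. Hence $\int_I(\Pi h-h)^2dx\ge cD^{-2s}$.

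For the uniform rate, $\Pi u(x)$ is conditionally sub-Gaussian with variance parameter at most $CD/n$. By Markov's inequality for derivatives of polynomials, its supremum over $I$ is at most twice its maximum over a grid of $O(m^2)$ points. A union bound gives the first term, and Theorem 4.2 ii) gives the second. ∎

**Proof of Theorem 5.1:** Apply Theorem 4.2 to an interval $I$ centered at $x$. Let $w_i=k(x,q_i)/\{nk(x,x)\}^{1/2}$. Then $\sum_iw_i^2=1$, and $w_i^2\le\lambda_i$ by the Cauchy–Schwarz inequality. By parts i) and iii),

$$\sum_{q_i\notin I}w_i^2\le Cb,\qquad\sum_iw_i^4\le\sum_iw_i^2\lambda_i\le C(m/n+b)\to0. \tag{7.5}$$

Thus $\max_i|w_i|\to0$ in probability. Let $\bar\sigma^2=\sum_iw_i^2\sigma^2(q_i)$, which is bounded above and away from zero. Conditionally on the regressors, Lyapunov's theorem gives $\sum_iw_iu_i/\bar\sigma\xrightarrow{d}N(0,1)$. The weak law for weighted sums of independent, uniformly integrable variables gives $\sum_iw_i^2u_i^2-\bar\sigma^2\xrightarrow{p}0$. The bias divided by $\{k(x,x)/n\}^{1/2}$ is at most $C(nb)^{1/2}b^s\log m\to0$.

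Since $\hat\Omega=k(x,x)n^{-1}\sum_iw_i^2\hat u_i^2$, it remains to show that $\sum_iw_i^2(\hat u_i-u_i)^2\xrightarrow{p}0$. Write $\hat u-u=-\Pi u+(h-\Pi h)$. The conditional mean of $\sum_iw_i^2\,\Pi u(q_i)^2$ is at most $C\sum_iw_i^2\lambda_i\to0$.

For $q_i\in I$, $|h-\Pi h|(q_i)\le Cb^s\log m\to0$. For every $i$, $|h-\Pi h|^2(q_i)\le n\|h-g_n\|_n^2\le Cnb^{2s}$. By (7.5), the observations outside $I$ therefore contribute at most $Cnb^{2s+1}\to0$.

The last conclusion follows from Theorem 4.2, because $b\log n\to0$. ∎

**Proof of Theorem 5.2:** Let $\psi$ be bounded and supported in a compact box $B\subset\mathcal Q$. For each element $e_j$ of a basis of $V$ orthonormal in $L^2(B)$, the average $\langle\psi/f,e_j\rangle_n$ has mean $\int\psi e_j\,dq$ and variance at most $C/n$. With Lemma 7.2 this gives

$$\sup_{0\ne g\in V}\frac{|\langle\psi/f,g\rangle_n-\int\psi g\,dq|}{\|g\|_n}=O_p(\sqrt{K/n}). \tag{7.6}$$

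Taking $\psi=v$ shows that $\|\hat\delta-\Pi\delta_0\|_n\xrightarrow{p}0$.

Next, sums of trigonometric polynomials in the $\tilde q_\ell$ are dense in $\mathcal H$. Since $\omega_n\to\infty$, Lemma 7.1 i) approximates each such sum uniformly on the sample. The law of large numbers then gives $\|\Pi\delta-\delta\|_n\xrightarrow{p}0$.

The third step is to show that $\|\Pi(\delta_0-\delta)\|_n\xrightarrow{p}0$. Under Assumption 5.1 a) this is trivial. Under b), let $\mathcal N$ be the space of functions $\psi/f$, where $\psi$ is bounded with compact support in $\mathcal Q$ and, for each $\ell$, integrates to zero over the coordinates outside $\tilde q_\ell$. By (7.6), $\|\Pi e\|_n\xrightarrow{p}0$ for each $e\in\mathcal N$. It therefore suffices to show that $\mathcal N^\perp\subset\mathcal H$, for then $\delta_0-\delta$ lies in the mean-square closure of $\mathcal N$.

Fix a nondegenerate compact box in $\mathcal Q$. Let $E_\ell$ average the coordinates outside $\tilde q_\ell$ uniformly over the sides of that box. These operators are commuting idempotents. Put $\Delta=\prod_\ell(1-E_\ell)$, and let $\Delta^*$ be its adjoint for Lebesgue measure. If $\psi$ is bounded with compact support in $\mathcal Q$, then so is $\Delta^*\psi$. Also $E_\ell^*\Delta^*\psi=0$ for every $\ell$, so $(\Delta^*\psi)/f\in\mathcal N$.

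Any $g\in\mathcal N^\perp$ is locally integrable on $\mathcal Q$, and so $\int\psi\,\Delta g\,dq=0$ for all such $\psi$. Hence $\Delta g=0$. Then $g=(1-\Delta)g$ is a sum of measurable functions of the $\tilde q_\ell$, and it belongs to $\mathcal H$.

The three steps together give $\|\hat\delta-\delta\|_n\xrightarrow{p}0$. By Lemma 7.1,

$$A(\hat h)-A(h)=\langle\hat\delta,u\rangle_n+\langle\hat\delta,h-g_n\rangle_n+A(g_n-h)=\langle\hat\delta,u\rangle_n+O_p(b^s).$$

The variable $\sqrt n\langle\hat\delta-\delta,u\rangle_n$ has conditional mean zero and conditional variance at most $C\|\hat\delta-\delta\|_n^2$. This proves the expansion, and the central limit theorem gives the limit.

For the variance estimator, $n\hat\Omega=\|\hat\delta\hat u\|_n^2$ and

$$\|\hat\delta\hat u-\delta u\|_n\le\|(\hat\delta-\delta)u\|_n+\|\hat\delta\,\Pi u\|_n+\|\hat\delta\|_n\max_i|h-\Pi h|(q_i).$$

The first term is $o_p(1)$, and the last is $O_p(\sqrt n\,b^s)$. For any $t>0$, the conditional mean square of the middle term is at most

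$$\frac Cn\sum_i\hat\delta(q_i)^2\lambda_i\le C\big\{\|\hat\delta-\delta\|_n^2+\|\delta1(|\delta|>t)\|_n^2+t^2K/n\big\}.$$

Letting $n$ and then $t$ grow shows that this is $o_p(1)$. The conclusion follows from $\|\delta u\|_n^2\xrightarrow{p}\Omega_0$. ∎

**Proof of Theorem 6.1:** Divide the observations into $p$ classes, according to the index modulo $p$. By the coupling lemma of Berbee (1979), each class can be coupled with an i.i.d. sequence so that each observation changes with probability at most $\beta(p)$. Since $n\beta(p)\to0$, each class may be treated as i.i.d. No independence between classes is used.

The number of observations outside $[-a,a]^r$ has standard deviation at most $\sqrt{pm}=o(m)$, so Lemma 7.1 remains valid. Lemma 7.2 holds in all classes at once w.p.a.1, and hence holds for the whole sample. Allowing separate coefficients in each class enlarges the space of fitted values, so $\|\Pi u\|_n^2=O_p(pK/n)$. The rate now follows as in Theorem 4.1.

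The same division gives (7.6) with $pK$ in place of $K$. Applying it to $\hat h-g_n$,

$$A(\hat h)-A(h)=\langle\delta_0,u\rangle_n-\langle\delta_0,\hat u\rangle_n+O_p(pK/n+b^s).$$

The residuals are orthogonal to $V$, and $\|\hat u\|_n=O_p(1)$. Lemma 7.1 ii), applied to $\delta_0$, gives $\langle\delta_0,\hat u\rangle_n=O_p(b^s)$. ∎

## 8. Useful Lemmas

Four known facts are used. In the first two, $g$ is a polynomial of degree at most $m$, with $m\ge1$.

**(F1)** If the compact interval $I$ is interior to the interval $I'$, then $\max_I|g|^2\le Cm\int_{I'}|g|^2dx$. This follows from the uniform boundedness of orthonormal Legendre polynomials on interior intervals (Szegő, 1975).

**(F2)** (Bernstein–Walsh inequality.) If $|g|\le1$ on $[-1,1]$, then $|g(z)|\le|z+\sqrt{z^2-1}|^m$, for the branch of modulus at least one. In particular $|g|\le4^m$ on $[-2,2]$, and $|g(z)|\le\exp(C_\rho m|\operatorname{Im}z|)$ for $|\operatorname{Re}z|\le1-\rho$.

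**(F3)** If $\|h\|_{\mathcal C^s}\le1$ and $\omega>0$, there is an entire $\varphi$ with $|\varphi(z)|\le C\exp(\omega\sum_j|\operatorname{Im}z_j|)$ that is real and satisfies $|h-\varphi|\le C\omega^{-s}$ at real points (Nikol'skii, 1975).

**(F4)** Consider $n$ i.i.d. positive semi-definite $K\times K$ matrices with identity mean and norm at most $R$. Their average has smallest eigenvalue at least $1/2$, except with probability at most $Ke^{-n/(8R)}$ (Tropp, 2012).

The first lemma shows that an outlying point costs a bounded number of degrees, wherever it is located.

**Lemma 8.1:** *Let $M\ge2$ and $0<\omega\le M/(20a)$. Let each of $X_1,\dots,X_d$ consist of $[-a,a]$ and at most $M-2$ other real points. Suppose that $\varphi$ is entire on $\mathbb C^d$, real on $\mathbb R^d$, and satisfies $|\varphi(z)|\le\exp(\omega\sum_j|\operatorname{Im}z_j|)$. Then some real polynomial $g$, of degree less than $2M$ in each variable, satisfies $|g-\varphi|\le2^de^{-M/2}$ on $X_1\times\dots\times X_d$.*

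**Proof:** First let $d=1$, with outlying points $x_1,\dots,x_N$. Put $W(z)=z^M\prod_j(z-x_j)$, and let $g$ interpolate $\varphi$ at the zeros of $W$, counted with multiplicity. The error vanishes at each $x_j$.

Let $\Gamma$ be the boundary of the strip $|\operatorname{Im}z|\le H$, where $H=e^2a$. Since $\varphi$ is bounded on the strip, Hermite's formula gives, for $|x|\le a$,

$$\varphi(x)-g(x)=\frac1{2\pi i}\int_\Gamma\frac{W(x)}{W(z)(z-x)}\varphi(z)\,dz.$$

On $\Gamma$ we have $|z-x|\ge H$ and $|x-x_j|/|z-x_j|\le1+|z-x|/H\le3|z|/H$. Because $M-N\ge2$,

$$\Big|\frac{W(x)}{W(z)(z-x)}\Big|\le e^{-2M}3^M\frac H{|z|^2}.$$

The integral of $H/|z|^2$ over $\Gamma$ with respect to arc length is $2\pi$. So the error is the integral of $\varphi$ against a measure on $\Gamma$ of total variation at most $e^{-2M}3^M$. As $\omega H\le0.37M$ and $\log3\le1.1$, the error is at most $e^{-M/2}$.

For $d>1$, interpolate in each variable. The error is a signed sum of $2^d-1$ products of the univariate error operators. By the same representation, each product contributes at most $e^{-M/2}$. ∎

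The second lemma constructs a weight for which polynomials satisfy the same bound as splines.

**Lemma 8.2:** *Let $m\ge1$, and let $g$ range over the polynomials of degree at most $m$.*

*i) The maximum of $|g(x)|(1-x^2)^m$ over $[-1,1]$ is attained at a point with $|x|\le0.91$.*

*ii) For each compact interval $I$ and $\rho>0$, there is a weight $w$ with $0\le w\le1$, equal to one on $I$ and to zero outside $I_{2\rho}$, such that $w(x)g(x)^2\le C_\rho m\int wg^2$ for all $x$ and $g$.*

**Proof:** Let $\bar U$ be the maximum in i). Then $|g|\le(4/3)^m\bar U$ on $[-1/2,1/2]$. By (F2), $|g|\le(16/3)^m\bar U$ on $[-1,1]$. If $\bar U>0$, a maximizing point must therefore have $1-x^2\ge3/16$, which gives i).

For ii), let $W_z(x)=[1-(x-z)^2/\rho^2]_+^m$. Part i) and (F1), applied to a polynomial of degree at most $3m$, give

$$g(x)^2W_z(x)^2\le C_\rho m\int g^2W_z^2\qquad\text{for all }x,z.$$

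Integrate this over $z\in I_\rho$, and take $w(x)=\int_{I_\rho}W_z(x)^2dz\big/\int_{\mathbb R}W_z(0)^2dz$. ∎

The last lemma needs some notation. Let $\mu$ be a probability measure on $\mathbb R$ whose support is finite and has at least $m+2$ points. Let $P_0,\dots,P_{m+1}$ be its orthonormal polynomials, with positive leading coefficients. Put

$$k(x,t)=\sum_{j\le m}P_j(x)P_j(t),\qquad S(z)=\int\frac{d\mu(t)}{t-z},\qquad Q_j(z)=\int\frac{P_j(t)-P_j(z)}{t-z}\,d\mu(t).$$

Let $\varrho$ be the leading coefficient of $P_m$ divided by that of $P_{m+1}$, and define

$$v_j=\begin{pmatrix}P_j\\Q_j\end{pmatrix},\qquad Y=\begin{pmatrix}\varrho P_m&\varrho Q_m\\P_{m+1}&Q_{m+1}\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

The matrix Christoffel–Darboux formula follows by summing the three-term recurrence; see, for example, Eichinger, Lukić, and Simanek (2021). It states that, for all complex $w$ and $z$,

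$$Y(w)'JY(z)=J+(w-z)\sum_{j\le m}v_j(w)v_j(z)', \tag{8.1}$$

where the prime denotes transposition without conjugation. Taking $w=z$ shows that $\det Y=1$. Therefore

$$Y(w)^{-1}Y(z)=\mathrm{Id}+(z-w)J\sum_{j\le m}v_j(w)v_j(z)'. \tag{8.2}$$

Also, $S(z)P_j(z)+Q_j(z)=\int P_j(t)(t-z)^{-1}d\mu(t)$. For $\operatorname{Im}z>0$, Bessel's inequality gives

$$\sum_{j\le m}|S(z)P_j(z)+Q_j(z)|^2<\int\frac{d\mu(t)}{|t-z|^2}=\frac{\operatorname{Im}S(z)}{\operatorname{Im}z}. \tag{8.3}$$

The inequality is strict because $(t-z)^{-1}$ cannot equal a polynomial of degree at most $m$ at $m+2$ points.

For a fixed real $x$, let $T(z)=Y(x)^{-1}Y(z)$. A matrix acts on the extended complex plane by $T\cdot\zeta=(T_{11}\zeta+T_{12})/(T_{21}\zeta+T_{22})$.

**Lemma 8.3:** *i) If $\operatorname{Im}z>0$, then $T(z)\cdot S(z)$ lies in the open upper half plane. If also $\operatorname{Im}\zeta<0$ or $\zeta=\infty$, then $T(z)\cdot\zeta$ lies in the open lower half plane.*

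*ii) If $z=x+i\tau$ with $\tau>0$, then*

$$\int_{|t-x|\ge\tau}k(x,t)^2d\mu(t)\le\frac2{\tau\operatorname{Im}[T(z)\cdot S(z)]}.$$

**Proof:** Let $\xi=T(z)\theta$ for a vector $\theta\in\mathbb C^2$. The matrix $Y(x)$ is real with determinant one. So (8.1) with $w=\bar z$ gives

$$\operatorname{Im}(\xi_1\bar\xi_2)=\operatorname{Im}(\theta_1\bar\theta_2)-\operatorname{Im}z\sum_{j\le m}|v_j(z)'\theta|^2.$$

This is positive for $\theta=(S(z),1)'$, by (8.3). It is negative for $\theta=(1,0)'$, and for $\theta=(\zeta,1)'$ with $\operatorname{Im}\zeta<0$. That proves i).

For ii), equation (8.2) shows that $T_{21}(t)=(t-x)k(x,t)$. Call this real polynomial $U(t)$. By the reproducing property of $k$, it is orthogonal to all polynomials of degree less than $m$. The polynomial $[U(t)-U(z)]/(t-z)$ has degree at most $m$, and its coefficient of $t^m$ is real. Its integral against $U\,d\mu$ is therefore real. It follows that

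$$\tau\int\frac{U(t)^2}{|t-z|^2}\,d\mu=\operatorname{Im}\int\frac{U(t)^2}{t-z}\,d\mu=\operatorname{Im}\Big[U(z)\int\frac{U(t)}{t-z}\,d\mu\Big].$$

By (8.2), the last integral equals

$$1+(z-x)\sum_{j\le m}P_j(x)[S(z)P_j(z)+Q_j(z)]=T_{21}(z)S(z)+T_{22}(z).$$

Since $\det T=1$,

$$T_{21}(T_{21}S+T_{22})=(T\cdot\infty-T\cdot S)^{-1}.$$

By i), this has modulus at most $1/\operatorname{Im}[T\cdot S]$. Finally, $U(t)^2/|t-z|^2\ge k(x,t)^2/2$ when $|t-x|\ge\tau$. ∎
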